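\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Geodesic Gaussian Kernels: Flatness from Four Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feragen, Lauze and Hauberg proved that a geodesic space whose Gaussian kernel is positive definite at every bandwidth is flat, and that a complete Riemannian manifold with this property is Euclidean. Existing proofs begin by embedding the space in a Hilbert space. We give a direct proof that needs no embedding theorem and no theory of curvature. One calculation with four points shows that squared distance is a quadratic polynomial along geodesics, and each of the two statements then follows in a few lines. As a supplement, we show that on a complete manifold one bandwidth already forces the same conclusion.
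\end{abstract}

\section{Introduction}

Shapes, covariance matrices and subspaces are naturally modelled as points of a nonlinear metric space $(X,d)$. To apply kernel methods to such data, one would like to use the \emph{geodesic Gaussian kernel}
\begin{equation}\label{eq:kernel}
k_\lambda(x,y)=\exp\left(-\lambda d^2(x,y)\right),\qquad \lambda>0 .
\end{equation}
Feragen, Lauze and Hauberg~\cite{flh} showed that this kernel is positive definite (PD) for all $\lambda$ only on flat spaces. Their proof uses Schoenberg's Hilbert space embedding~\cite{schoenberg} and, for manifolds, comparison geometry and the classification of space forms. The simplest earlier proof known to us, by Jayasumana et al.~\cite{jayasumana}, avoids curvature but still rests on the embedding.

The proof given here stays inside $X$. Table~\ref{tab:overview} compares it with the earlier ones. It has three steps.
\begin{itemize}
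\item A $4\times4$ Gram matrix shows that squared distance is quadratic along geodesics. Consequently, the squared distance between points $\alpha(s)$ and $\beta(t)$ of two geodesics differs from its Euclidean counterpart by an error $A+Bs+Ct+Dst$.
\item For two sides of a triangle, the error vanishes at the corners of the unit square. So it is zero, and $X$ is flat (Theorem~\ref{thm:flat}).
\item For two geodesics through a point of a manifold, the error is $o(s^2+t^2)$. So it is zero, and the exponential map is an isometry (Theorem~\ref{thm:eucl}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\textbf{Ingredient} & \cite{flh} & \cite{jayasumana} & \textbf{Here}\\ \hline
The limit $\lambda\to0$; Hopf--Rinow and basic facts on Riemannian distance & yes & yes & yes\\
Schoenberg's embedding theorem & yes & yes & no\\
Description of the geodesics of a Hilbert space & yes & yes & no\\
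Curvature comparison, simple connectivity, space forms & yes & no & no\\
Finite dimension of the image, smoothness of the embedding & no & implicit & no\\ \hline
Gram matrices used & all sizes & all sizes & $4\times4$
\end{tabular}
\caption{What the proofs of the Riemannian statement, Theorem~\ref{thm:eucl}, depend on.}
\label{tab:overview}
\end{table}

{\bf Outline.} Sec.~\ref{sec:results} states the results. The whole proof of Theorems~\ref{thm:flat} and~\ref{thm:eucl} is in Secs.~\ref{sec:kernels}--\ref{sec:manifolds}. Sec.~\ref{sec:one} is the supplement on a single bandwidth, and nothing else depends on it. Examples and earlier work are treated in Sec.~\ref{sec:related}, and Sec.~\ref{sec:discussion} closes with a question.

\section{Main results and what they imply}\label{sec:results}

A symmetric function $k\colon X\times X\to\R$ is \emph{PD} if $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ for all finite lists of points $x_i\in X$, repetitions allowed, and real weights $c_i$.

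We call a path $\gamma$ in $X$, defined on an interval, a \emph{geodesic of speed $\sigma\ge0$} if $d(\gamma(s),\gamma(t))=\sigma|s-t|$ for all $s,t$. It is a \emph{local geodesic of speed $\sigma$} if this holds in a neighborhood of each parameter value. The space is \emph{geodesic} if any two of its points are joined by a geodesic. Riemannian manifolds are smooth, connected and without boundary, and carry their geodesic distance.

\begin{defn}[\cite{flh}]
A \emph{geodesic triangle} is the union of three geodesics joining three points in pairs. A geodesic space is \emph{flat in the sense of Alexandrov} if each of its geodesic triangles has a distance-preserving map into a Euclidean space.
\end{defn}

\subsection{Main results}

The following are Theorems~1 and~2 of~\cite{flh}, with their original hypotheses.

\begin{thm}\label{thm:flat}
A geodesic metric space on which $k_\lambda$ is PD for every $\lambda>0$ is flat in the sense of Alexandrov.
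\end{thm}

\begin{thm}\label{thm:eucl}
A complete Riemannian manifold $M$ on which $k_\lambda$ is PD for every $\lambda>0$ is isometric to a Euclidean space. In fact, $\exp_p\colon T_pM\to M$ is a Riemannian isometry for each $p\in M$.
\end{thm}

{\bf The obstruction is visible on four points.} Our proofs use only Gram matrices of size four, for $\lambda$ in a sequence tending to $0$. Size three cannot suffice, because every three-point metric space embeds in the plane.

{\bf The method also reaches a single bandwidth.} For a fixed $\lambda$, Schoenberg's theorem provides no distance-preserving embedding. Our proof of Theorem~\ref{thm:eucl}, however, needs only a statement about functions of one variable, and this can be recovered by complex analysis.

\begin{thm}\label{thm:one}
The conclusion of Theorem~\ref{thm:eucl} holds for every complete Riemannian manifold on which $k_\lambda$ is PD for some $\lambda>0$.
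\end{thm}

\section{Proofs of the main results}

\subsection{Kernels on four points}\label{sec:kernels}

In this subsection $(X,d)$ is a metric space on which $k_\lambda$ is PD for all $\lambda>0$. If the weights $c_i$ sum to zero, then $\sum_{i,j}c_ic_j=0$, and so
\begin{equation}\label{eq:neg}
\sum_{i<j}c_ic_j\,d^2(x_i,x_j)=\lim_{\lambda\downarrow0}\frac1{2\lambda}\sum_{i,j}c_ic_j\bigl(1-k_\lambda(x_i,x_j)\bigr)\le0 .
\end{equation}

\begin{lem}\label{lem:quad}
For every $z\in X$ and every local geodesic $\gamma$ of speed $\sigma$, the function $t\mapsto d^2(z,\gamma(t))-\sigma^2t^2$ is affine.
\end{lem}

\begin{proof}
A locally affine function on an interval is affine. We may therefore assume that $\gamma$ is a geodesic and, after an affine change of parameter, that its domain is $[0,1]$. For $t\in[0,1]$ and $\varepsilon\in\R$, apply~\eqref{eq:neg} to the points
\[
a=\gamma(0),\quad b=\gamma(1),\quad m=\gamma(t),\quad z
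\qquad\text{with weights}\qquad 1-t,\quad t,\quad -1-\varepsilon,\quad \varepsilon .
\]
The three pairs among $a,b,m$ contribute
\[
t(1-t)\sigma^2-(1+\varepsilon)\bigl[(1-t)t^2+t(1-t)^2\bigr]\sigma^2=-\varepsilon\,t(1-t)\sigma^2 .
\]
Adding the three pairs that contain $z$ gives
\begin{equation}\label{eq:eps}
\varepsilon\Delta\le\varepsilon^2d^2(z,m),\qquad\text{where}\quad
\Delta=(1-t)\,d^2(z,a)+t\,d^2(z,b)-t(1-t)\sigma^2-d^2(z,m).
\end{equation}
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from each side to get $\Delta=0$. That is,
\[
d^2(z,\gamma(t))-\sigma^2t^2=(1-t)\,d^2(z,a)+t\,d^2(z,b)-\sigma^2t .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:error}
Let $u,v$ be vectors in a Euclidean space, and let $\alpha,\beta$ be local geodesics in $X$ of speeds $|u|,|v|$. Then
\[
F(s,t)=d^2(\alpha(s),\beta(t))-|su-tv|^2
\]
is affine in each variable separately, and hence has the form $A+Bs+Ct+Dst$.
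\end{cor}

\begin{proof}
For fixed $s$, both terms equal $|v|^2t^2$ plus an affine function of $t$. The same argument applies for fixed $t$.
\end{proof}

\subsection{Geodesic spaces: Proof of Theorem~\ref{thm:flat}}

\begin{proof}
Given a geodesic triangle, draw a plane triangle, possibly degenerate, with the same side lengths. Map each side isometrically onto the corresponding plane side. It remains to compare points on two different sides.

Parametrize these sides from their common vertex as geodesics $\alpha,\beta\colon[0,1]\to X$. With the image of that vertex as origin, $\alpha(s)$ and $\beta(t)$ are sent to $su$ and $tv$, where $u,v$ are the other two plane vertices. As the side lengths agree, the function $F$ of Corollary~\ref{cor:error} vanishes at the four corners of $[0,1]^2$. Hence $F=0$, that is, $d(\alpha(s),\beta(t))=|su-tv|$. So the map is well defined where sides meet, and it preserves distances.
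\end{proof}

\subsection{Riemannian manifolds: Proof of Theorem~\ref{thm:eucl}}\label{sec:manifolds}

We use two textbook facts about a complete Riemannian manifold $M$; see, for example,~\cite{lee}.
\begin{itemize}
\item[(a)] The map $\exp_p$ is smooth, defined on all of $T_pM$ and onto (Hopf--Rinow). Its differential at $0$ is the identity, and $t\mapsto\exp_p(tv)$ is a local geodesic of speed $|v|$.
\item[(b)] Distance is Euclidean to first order:\footnote{Take a chart centered at $f(x)$ in which the metric tensor is the identity at the center. By continuity of the tensor, the ratio of Riemannian to coordinate distance tends to $1$ near the center. Then (b) is the definition of $df_x$ in this chart.} for a smooth map $f$ from a Euclidean space to $M$,
\[
d\bigl(f(x+w),f(x+w')\bigr)=|df_x(w-w')|+o(|w|+|w'|)\qquad\text{as }w,w'\to0 .
\]
\end{itemize}

\begin{proof}
For $u,v\in T_pM$, apply Corollary~\ref{cor:error} to $\alpha(s)=\exp_p(su)$ and $\beta(t)=\exp_p(tv)$. Then $F$ is a polynomial of degree at most two on $\R^2$. By (b) it is $o(s^2+t^2)$ at the origin, so it is zero. Taking $s=t=1$,
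\[
d(\exp_pu,\exp_pv)=|u-v| .
\]
Thus the smooth surjection $\exp_p$ preserves distances. It is therefore bijective, and by (b) its differential at every point preserves norms. Hence it is a Riemannian isometry.
\end{proof}

\subsection{The case of one bandwidth: Proof of Theorem~\ref{thm:one}}\label{sec:one}

This supplement, unlike the proofs above, uses three further standard results.
\begin{itemize}
\item[(c)] A PD kernel has the form $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a real Hilbert space $H$~\cite{aronszajn}.
\item[(d)] If $M$ is complete and $d(y,\exp_yv)=|v|$ for all $v\in T_yM$, so that $y$ has empty cut locus, then $d^2(\cdot,y)$ is smooth and its gradient has norm $2d(\cdot,y)$~\cite[Chs.~6 and~10]{lee}.
\item[(e)] An entire function $G$ with $\operatorname{Re}G(t)\ge-C|t|^2$ on $\mathbb C$ is a polynomial of degree at most two~\cite[Ch.~5, Lemma~5.5]{stein}.
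\end{itemize}

\begin{proof}
Rescale the metric so that $k=e^{-d^2/2}$ is PD, and take $\phi$ from (c). By Sec.~\ref{sec:manifolds}, it suffices to prove the conclusion of Lemma~\ref{lem:quad} for each $z\in M$ and each curve $\gamma(t)=\exp_p(tv)$ with $|v|=1$.

\emph{i) Extension to entire functions.} Let $J$ be an open interval on which $\gamma$ is a geodesic. The families $e^{t^2/2}\phi(\gamma(t))\in H$ and $(t^n/\sqrt{n!})_{n\ge0}\in\ell^2$, for $t\in J$, have the same inner products $e^{st}$. A linear isometry between their closed spans therefore takes one family to the other. In particular $\phi\circ\gamma$ is differentiable on $J$. Projecting any $h\in H$ onto the first span and applying the isometry, we obtain $(a_n)\in\ell^2$ of norm at most $\|h\|$ with
\begin{equation}\label{eq:entire}
\langle h,\phi(\gamma(t))\rangle=e^{-t^2/2}\sum_{n\ge0}a_n\frac{t^n}{\sqrt{n!}},\qquad t\in J .
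\end{equation}
By Cauchy--Schwarz, the right side is entire, with modulus at most $\|h\|e^{|t|^2}$.

\emph{ii) There are no cut points.} The intervals $J$ cover $\R$, so $k(p,\gamma(t))$ is real analytic on $\R$. It equals $e^{-t^2/2}$ near $0$, hence everywhere, and $d(p,\gamma(t))=|t|$. As $p$ and $v$ are arbitrary, (d) applies at every point, and we may take $J=\R$.

\emph{iii) Squared distance is quadratic.} Let $(e_i)$ be an orthonormal basis of $T_zM$, and let $h_i\in H$ be the derivative of $s\mapsto\phi(\exp_z(se_i))$ at $0$. By (d), for all $y\in M$,
\[
\sum_i\langle h_i,\phi(y)\rangle^2=|\nabla_zk(z,y)|^2=d^2(z,y)\,k(z,y)^2 .
\]
Put $y=\gamma(t)$. By~\eqref{eq:entire}, both the left side and $K(t)=k(z,\gamma(t))$ extend to entire functions, and $K\not\equiv0$. So $G(t)=d^2(z,\gamma(t))$ extends meromorphically to $\mathbb C$. Away from the poles, the identity theorem gives $e^{-G/2}=K$, and $|K(t)|\le e^{|t|^2}$ gives $\operatorname{Re}G(t)\ge-2|t|^2$. Near a pole the real part would be unbounded below, so $G$ is entire. By (e), it is a polynomial of degree at most two. Finally, $\bigl|d(z,\gamma(t))-|t|\bigr|\le d(z,p)$ for real $t$, so the coefficient of $t^2$ is $1$.
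\end{proof}

\section{Examples and related work}\label{sec:related}

The weights in Lemma~\ref{lem:quad} exhibit indefinite Gram matrices explicitly, since points that violate~\eqref{eq:neg} have such a matrix for all small $\lambda$. The two signs of $\varepsilon$ detect the two signs of curvature.

\begin{ex}
On the unit sphere, let $z$ be a pole and let $a,m,b$ be spaced $\pi/2$ apart along the equator. Then $t=\frac12$, $\Delta=-\pi^2/4$ and $d^2(z,m)=\pi^2/4$, so~\eqref{eq:eps} fails for $-1<\varepsilon<0$.
\end{ex}

\begin{ex}
In the tree with center $m$ and three unit edges ending at $a,b,z$, we have $t=\frac12$, $\Delta=2$ and $d^2(z,m)=1$. Now~\eqref{eq:eps} fails for $0<\varepsilon<2$.
\end{ex}

\begin{ex}
If $e^{-\lambda d^q}$ is PD for all $\lambda>0$, then~\eqref{eq:neg} holds with $d^q$ in place of $d^2$. The weights $1,1,-2$ at the ends and midpoint of a nonconstant geodesic give $2^q\le4$. This familiar bound on roundness in the sense of Enflo~\cite{enflo} excludes $q>2$, and so also recovers~\cite[Theorem~3]{flh}.
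\end{ex}

\subsection{Relation to earlier proofs}

Theorems~\ref{thm:flat} and~\ref{thm:eucl} are due to Feragen, Lauze and Hauberg~\cite{flh}, and the limit~\eqref{eq:neg} is due to Schoenberg~\cite{schoenberg}. The closest earlier proof is that of Jayasumana et al.~\cite[Theorem~6.2]{jayasumana}. They embed $M$ in a Hilbert space, observe that geodesics become straight, and conclude from completeness that the image is an affine subspace.

That argument is short once the embedding is available. Producing the embedding, however, means converting~\eqref{eq:neg} into a new PD kernel and constructing an inner product space from it. Afterwards one needs to know that the image has finite dimension and that a distance-preserving bijection of Riemannian manifolds is smooth, which is the Myers--Steenrod theorem~\cite{ms}. In our proof the scalar inequality~\eqref{eq:eps} replaces both the construction and the straightening of geodesics. The questions of dimension and smoothness do not arise, because the isometry is $\exp_p$.

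The content of Lemma~\ref{lem:quad} is classical, and we claim no new metric identity. In the plane, $\Delta=0$ is Stewart's theorem. That Euclidean geometry can be recognized on quadruples, even on those containing three collinear points, goes back to Wilson~\cite{wilson} and Blumenthal~\cite{blumenthal}. Each half of~\eqref{eq:eps} is known in comparison geometry. For $-1\le\varepsilon\le0$ it is a case of the weighted quadruple inequality, from which Sturm derives nonpositive curvature by sending a weight to zero~\cite[Theorem~4.9]{sturm03}. For $\varepsilon\ge0$ it is a case of his inequality for nonnegative curvature~\cite{sturm99}. Lebedeva, Petrunin and Zolotov~\cite{lpz} study such four-point inequalities systematically. Our simplification consists in taking both signs in one calculation and then reading both theorems directly from the polynomial $F$.

\subsection{Earlier work on individual bandwidths}

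Feragen and Hauberg~\cite{fh} asked how much positive definiteness survives at particular bandwidths. The Gaussian kernel was subsequently shown to fail at every $\lambda$ on spaces containing an isometric circle~\cite{circle}, on closed manifolds that are not simply connected~\cite{li}, and on compact and certain non-compact symmetric spaces~\cite{symmetric}. To our knowledge, Theorem~\ref{thm:one} is new for general complete manifolds. The series~\eqref{eq:entire} is the standard description of the Gaussian feature space~\cite{shs}. The use of (e) to identify a Gaussian follows the pattern of Cram\'er's decomposition theorem~\cite{cramer}.

\section{Discussion and outlook}\label{sec:discussion}

Positive definiteness of the Gaussian kernel enters the flatness theorems at just one place: it makes squared distance quadratic along geodesics. The remaining work is to check that a polynomial with four coefficients vanishes. When all bandwidths are available, the quadratic law follows from four points in any metric space. With only one bandwidth, our derivation uses the gradient of the Riemannian distance. We do not know whether one bandwidth also forces flatness in an arbitrary geodesic space.

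{\small
\begin{thebibliography}{99}

\bibitem{aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{blumenthal} L.~M. Blumenthal. \emph{Theory and Applications of Distance Geometry}. Chelsea, 2nd edition, 1970.

\bibitem{cramer} H.~Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.}, 41:405--414, 1936.

\bibitem{circle} N.~Da~Costa, C.~Mostajeran, and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623, 2023.

\bibitem{symmetric} N.~Da~Costa, C.~Mostajeran, J.-P. Ortega, and S.~Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. \emph{SIAM J. Math. Data Sci.}, 7:752--776, 2025.

\bibitem{enflo} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8:103--105, 1969.

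\bibitem{fh} A.~Feragen and S.~Hauberg. Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? In \emph{COLT}, PMLR 49:1647--1650, 2016.

\bibitem{flh} A.~Feragen, F.~Lauze, and S.~Hauberg. Geodesic exponential kernels: When curvature and linearity conflict. In \emph{CVPR}, pages 3032--3042, 2015. arXiv:1411.0296.

\bibitem{jayasumana} S.~Jayasumana, R.~Hartley, M.~Salzmann, H.~Li, and M.~Harandi. Kernel methods on Riemannian manifolds with Gaussian RBF kernels. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 37:2464--2477, 2015. arXiv:1412.0265.

\bibitem{lpz} N.~Lebedeva, A.~Petrunin, and V.~Zolotov. Quadratic metric comparisons. arXiv:2512.03353, 2025.

\bibitem{lee} J.~M. Lee. \emph{Introduction to Riemannian Manifolds}. Springer, 2nd edition, 2018.

\bibitem{li} S.~Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558, 2023.

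\bibitem{ms} S.~B. Myers and N.~E. Steenrod. The group of isometries of a Riemannian manifold. \emph{Ann. of Math.}, 40:400--416, 1939.

\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\bibitem{stein} E.~M. Stein and R.~Shakarchi. \emph{Complex Analysis}. Princeton University Press, 2003.

\bibitem{shs} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.

\bibitem{sturm99} K.-T. Sturm. Metric spaces of lower bounded curvature. \emph{Exposition. Math.}, 17:35--47, 1999.

\bibitem{sturm03} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.}, 338:357--390, 2003.

\bibitem{wilson} W.~A. Wilson. A relation between metric and Euclidean spaces. \emph{Amer. J. Math.}, 54:505--517, 1932.

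\end{thebibliography}
}

\end{document}
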